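\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newcommand{\parhead}[1]{\medskip\noindent{\bfseries #1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\supp}{\operatorname{supp}}

\title{A Short Convergence Proof for\\ Stochastic Iterative Hard Thresholding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Iterative hard thresholding (IHT) is a basic method for training sparse models. The main theorem of the AC/DC paper of Peste, Iofinova, Vladu and Alistarh states that stochastic IHT converges linearly, up to a noise floor, under restricted smoothness and a \emph{concentrated Polyak-\L ojasiewicz} condition. In this paper, we reduce the analysis to one descent lemma and one counting step. We compare the new iterate with a single sparse point \emph{chosen before the noise is drawn}, and never examine the support that the algorithm selects. The statement itself needs a correction: the original proof uses quadratic growth around the sparse minimizer, which does not follow from the hypotheses, and we show that the theorem is false without some such assumption. When this inequality is made explicit, or when the minimizer is unique, we obtain the entire guarantee, with no loss in rate, sparsity or noise floor.
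\end{abstract}

\section{Introduction}

Many methods for training sparse neural networks alternate between updating the weights and discarding the smallest ones. The simplest such method is \emph{iterative hard thresholding (IHT)}~\cite{BD}, which keeps the $k$ largest weights after each gradient step. Classical guarantees for IHT assume some form of convexity, which neural network losses do not have.

To motivate their AC/DC training method, Peste, Iofinova, Vladu and Alistarh~\cite{acdc} replaced convexity by a \emph{concentrated Polyak-\L ojasiewicz (CPL)} condition with parameter $\alpha$. Their Theorem~1 concerns objectives with a $k^*$-sparse minimizer and restricted condition number $\kappa$, given gradients of variance $\sigma^2$. It states that stochastic IHT with $k=O(k^*\kappa^2)$ reaches expected error $\epsilon+16\sigma^2/\alpha$ in $O(\kappa\log(1/\epsilon))$ steps.

The proof tracks how the supports of the old iterate, the new iterate, the minimizer and the largest gradient entries overlap. It uses five lemmas and a corollary, and is carried out first for exact gradients and then for noisy ones. Noise is particularly awkward for this approach, because the new support depends on it.

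\parhead{Contributions.}
We give a proof in which the new support does not appear. An IHT step minimizes a quadratic model over \emph{all} $k$-sparse vectors, so in this model it does at least as well as any sparse competitor. If the competitor is fixed before the gradient is sampled, the expected model value is immediate (Lemma~\ref{lem:step}). A count of coordinates then shows that one natural competitor makes enough progress. The argument treats exact and noisy gradients together and relies on no outside result.

We stress that \emph{the theorem cannot be proved as stated in~\cite{acdc}}: it fails for a quadratic function of one coordinate (Proposition~\ref{prop:false}). The original proof bounds the distance to the \emph{sparse} minimizer using a lemma that only controls the distance to \emph{some} minimizer. Our Theorem~\ref{thm:main} gives the full conclusion if the minimizer is unique. More generally, it gives the full conclusion under hypotheses implied by the inequalities that the original proof uses. If no assumption is added, the same descent lemma gives the claimed rate and noise floor with a growing sparsity budget (Corollary~\ref{cor:grow}).

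\section{Related Work}

Existing analyses of IHT in function value, for arbitrary condition number, follow two main routes. The first is \emph{support tracking}, introduced by Jain, Tewari and Kar~\cite{JTK} under restricted strong convexity. This is the route of~\cite{acdc}, whose argument was recently adapted to compressed gradients by Nittala et al.~\cite{ARC}. We know of no other analysis of IHT under the CPL condition.

The second route is the \emph{relative concavity} inequality of Liu and Barber~\cite{LB}. De Vazelhes, Yuan and Gu~\cite{VYG} recast it as a three-point lemma, and obtain the simplest previous analysis of stochastic IHT that we know of. These proofs compare the new iterate with the minimizer, and use restricted strong convexity to bound the model value there. This step is not available under CPL. By contrast, our competitor is a truncated gradient step from the current iterate, and all we need of the new iterate is that it is a nearest sparse vector. In the strongly convex setting, IHT can stall when $k$ is much smaller than $k^*\kappa^2$~\cite{LB,AS}. Proposition~\ref{prop:false} shows that under CPL it can stall for every $k$.

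The ingredients of our proof have precedents. The quadratic model behind IHT appears in~\cite{BD}, and measuring progress by the minimum of such a model is the idea of the proximal-PL analysis of Karimi, Nutini and Schmidt~\cite{KNS}. Shortening the step to absorb noise is standard~\cite{Lan}, and a shortened step is also used in~\cite{VYG}. Our competitor adds a few coordinates and drops a few others, as replacement methods do~\cite{SSZ,JTD}. The counting step is a crude special case of~\cite[Lemma~1]{JTK}. Finally, Lemma~\ref{lem:growth} is the known implication from the PL inequality to quadratic growth~\cite{KNS}, in a norm suited to CPL. We prove it by the variational argument of Ekeland and Ioffe~\cite{Eke,Iof} (see also~\cite{DIL}), which avoids gradient flows. Our contribution is to combine these ideas so that support tracking becomes unnecessary.

\section{Stochastic IHT under the Concentrated PL Condition}

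\subsection{Background and Assumptions}
\label{sec:setup}

Let $f:\R^N\to\R$ be differentiable, and let $\|\cdot\|$ be the Euclidean norm. A vector is \emph{$k$-sparse} if it has at most $k$ nonzero entries. We write $x_A$ for $x$ with its entries outside $A$ set to zero. The operator $T_k$ keeps $k$ entries of largest magnitude, with ties broken by a fixed rule, and is the identity if $k\ge N$. Thus $T_k(x)$ is a nearest $k$-sparse vector to $x$.

\parhead{Stochastic IHT.}
Given $\theta_0$ and a step size $\eta$, the algorithm samples a gradient estimate $g_{\theta_t}$ at each step and sets
\begin{equation}\label{eq:iht}
\theta_{t+1}=T_k(\theta_t-\eta g_{\theta_t}).
\end{equation}

\parhead{Analytical Assumptions.}
Fix $\beta>\alpha>0$ and an integer $k^*\ge1$, and put $\kappa=\beta/\alpha$. The assumptions of~\cite{acdc} are as follows.
\begin{enumerate}[label=\arabic*)]
\item Given $\theta$, the estimate satisfies $\E[g_\theta]=\nabla f(\theta)$ and $\E\|g_\theta-\nabla f(\theta)\|^2\le\sigma^2$.
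\item The function $f$ has a $k^*$-sparse global minimizer $\theta^*$. We write $\Delta(\theta)=f(\theta)-f(\theta^*)$.
\item \emph{$(s,\beta)$-smoothness:} $f(\theta+\delta)\le f(\theta)+\langle\nabla f(\theta),\delta\rangle+\frac\beta2\|\delta\|^2$ for all $\theta$ and all $s$-sparse $\delta$.
\item \emph{$(k^*,\alpha)$-CPL:} $\|T_{k^*}(\nabla f(\theta))\|^2\ge\frac\alpha2\Delta(\theta)$ for all $\theta$.
\end{enumerate}
The square in Assumption~4 is missing from the definition printed in~\cite{acdc}, but is used in the proofs there. Without it, only constant functions would qualify (Appendix~\ref{app:deferred}).

We also name two inequalities at a single $k$-sparse point $\theta$:
\begin{align}
&\|\nabla f(\theta)_A\|^2\ge\tfrac\alpha2\Delta(\theta)\quad\text{for some }A\supseteq\supp(\theta)\text{ with }|A|\le k+k^*,\tag{P}\label{eq:P}\\
&\alpha\|\theta-\theta^*\|^2\le18\,\Delta(\theta).\tag{G}\label{eq:G}
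\end{align}
Inequality~\eqref{eq:P} follows from CPL, by taking $A=\supp(\theta)\cup\supp T_{k^*}(\nabla f(\theta))$. Inequality~\eqref{eq:G} is quadratic growth around $\theta^*$. Our main result is the following.

\begin{thm}\label{thm:main}
Let Assumptions 1 and 2 hold, let $k\ge339\,k^*\kappa^2$ be an integer, and let $f$ be $(2k,\beta)$-smooth. Run~\eqref{eq:iht} with $\eta=1/(2\beta)$, and suppose that either
\begin{enumerate}[label=\textup{(\alph*)}]
\item $f$ is $(k^*,\alpha)$-CPL, $\theta^*$ is its only minimizer, and $\theta_0$ is arbitrary; or
\item $\theta_0$ is $k$-sparse, and almost surely each iterate satisfies \eqref{eq:P} and \eqref{eq:G}.
\end{enumerate}
Then every iterate is $k$-sparse, and
\[
\E\,\Delta(\theta_t)\le\Big(1-\frac1{16\kappa}\Big)^t\Delta(\theta_0)+\frac{8\sigma^2}{\alpha}.
\]
In particular, $\E[f(\theta_t)-f(\theta^*)]\le\epsilon+8\sigma^2/\alpha$ as soon as $t\ge16\,\frac\beta\alpha\ln\frac{f(\theta_0)-f(\theta^*)}{\epsilon}$.
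\end{thm}

For comparison, \cite[Theorem~1]{acdc} assumes $(2k+3k^*,\beta)$-smoothness and claims the noise floor $16\sigma^2/\alpha$. Its stochastic proof uses the same step size and $k=(384\kappa^2+1)k^*$. We therefore lose nothing in any parameter. The proof of Theorem~\ref{thm:main} is in Appendix~\ref{app:main}. Next, we explain the added hypotheses.

\subsection{The Role of the Growth Inequality}
\label{sec:growth}

Assumptions 1--4 alone do not imply convergence, however large $k$ is.

\begin{prop}\label{prop:false}
Let $\beta>\alpha>0$, $k\ge k^*\ge1$ and $\eta>0$ be arbitrary. There are a convex quadratic $f$ on $\R^{k+1}$, satisfying Assumptions 2--4 for every $s$, and a $k$-sparse $\theta_0$ such that IHT with exact gradients has $\inf_t\Delta(\theta_t)>0$. If $k^*\ge2$ and $\eta\le1/\beta$, one can take $\theta_0=0$.
\end{prop}

For the first claim, let $f(x)=\frac\alpha2(x_1-1)^2$ and $\theta^*=e_1$. This function is $\beta$-smooth, and $\|T_{k^*}(\nabla f)\|^2=2\alpha f$. Start from $\theta_0=(0,M,\dots,M)$ with $M>\eta\alpha$. The gradient step gives $(\eta\alpha,M,\dots,M)$, and $T_k$ maps this back to $\theta_0$. Hence $\Delta(\theta_t)=\alpha/2$ for all $t$. The second claim is proved in Appendix~\ref{app:deferred}.

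\parhead{What the original proof uses.}
The proof in~\cite{acdc} takes every iterate $\theta$, including $\theta_0$, to be $k$-sparse. At each iterate it uses the bound
\begin{equation}\label{eq:orig}
\|\theta-\eta\nabla f(\theta)_U-\theta^*\|^2\le\tfrac8\alpha\Delta(\theta)
\end{equation}
for a set $U$ of size at most $2k+3k^*$, with $\eta\le1/\beta$. The lemma invoked for this bound, \cite[Lemma~6]{acdc}, provides a minimizer that depends on the point and need not be sparse. So~\eqref{eq:orig} is in effect an extra assumption.

This assumption implies ours. Indeed, smoothness gives
\begin{equation}\label{eq:gradbound}
0\le\Delta\big(\theta-\tfrac1\beta\nabla f(\theta)_U\big)\le\Delta(\theta)-\tfrac1{2\beta}\|\nabla f(\theta)_U\|^2,
\end{equation}
so $\eta\|\nabla f(\theta)_U\|\le\sqrt{2\Delta(\theta)/\alpha}$. Together with~\eqref{eq:orig}, this yields $\|\theta-\theta^*\|\le(\sqrt8+\sqrt2)\sqrt{\Delta(\theta)/\alpha}$, which is exactly~\eqref{eq:G}. Case~(b) therefore covers every run to which the original argument applies.

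\parhead{Discussion.}
Uniqueness is the most obvious repair, but it is restrictive. The proof of case~(a) shows that it forces $N\le9\kappa k^*<k$, so that nothing is ever pruned. The cause is that CPL asks $k^*$ gradient entries to account for the whole gap $\Delta(\theta)$.

For this reason we state case~(b) with the weaker inequality~\eqref{eq:P}, which also counts the gradient on the current support. This case has content in every dimension. It includes restricted strongly convex objectives (Corollary~\ref{cor:rsc}). It also includes non-convex ones, such as $f(x)=\sum_ih(x_i-\theta^*_i)$ with $h(s)=s^2+3\sin^2s$. Here $h''\le8$, $h(s)\ge s^2$, and $(h')^2\ge h/16$ by~\cite{KNS}, so one can take $\alpha=1/8$, $\beta=8$ and $A=\supp(\theta)\cup\supp(\theta^*)$.

\section{Conclusion, Limitations, and Future Work}

We showed that the convergence guarantee for stochastic IHT follows from comparing each step with one noise-independent sparse point. The main limitation is the growth inequality. Proposition~\ref{prop:false} shows that it cannot simply be dropped, but we do not claim that it is the weakest possible repair. We have also not revisited the corollary of~\cite{acdc} on multi-epoch dense phases, where the gradient estimates are biased. It would be interesting to find natural conditions under which IHT with a fixed budget converges even though $f$ has many dense minimizers, as is typical of over-parametrized networks.

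\appendix

\section{Convergence Proofs}

\subsection{Overview}

We keep the notation of Section~\ref{sec:setup}, and write $\theta'=T_k(\theta-\eta g_\theta)$ for the iterate that follows $\theta$. Appendix~\ref{app:main} contains the whole proof of Theorem~\ref{thm:main}. We also record two consequences of the argument, both with $\eta=1/(2\beta)$.

\begin{cor}[Restricted strong convexity]\label{cor:rsc}
Condition \textup{(b)} of Theorem~\ref{thm:main} holds for every $k$-sparse $\theta_0$ if
$f(\theta+\delta)\ge f(\theta)+\langle\nabla f(\theta),\delta\rangle+\frac\alpha2\|\delta\|^2$
for all $\theta$ and all $(k+k^*)$-sparse $\delta$.
\end{cor}

\begin{cor}[No growth assumption]\label{cor:grow}
Let $\theta_0$ be $k_0$-sparse, and compute $\theta_t$ with the budget $k_t=k_0+tk^*$ in place of $k$. If Assumptions 1--4 hold with $s=2k_n$, then
\[
\E\,\Delta(\theta_n)\le\Big(1-\frac1{8\kappa}\Big)^n\Delta(\theta_0)+\frac{4\sigma^2}\alpha.
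\]
\end{cor}

From $\theta_0=0$, this gives error $\epsilon+4\sigma^2/\alpha$ at sparsity $O(k^*\kappa\ln(\Delta(\theta_0)/\epsilon))$, the trade-off familiar from greedy methods~\cite{SSZ}.

\parhead{Proof Approach.}
Take an exact gradient step on the coordinates in the set $A$ of~\eqref{eq:P}, and call the result $w$. Our competitor is $T_k(w)$. Lemma~\ref{lem:step} credits the algorithm with the progress of this step, less the cost of truncating $w$ and a noise term. The truncation removes at most $k^*$ entries. These must be small, because each is dominated by $k-k^*$ entries of $w-\theta^*$, and this vector is short by~\eqref{eq:G}.

\subsection{Stochastic IHT for Non-Convex Functions}
\label{app:main}

The descent lemma uses only smoothness and Assumption~1.

\begin{lem}\label{lem:step}
Let $f$ be $(2k,\beta)$-smooth and $\eta=1/(2\beta)$. Fix a $k$-sparse $\theta$ and a set $A\supseteq\supp(\theta)$, and let $v=\nabla f(\theta)_A$ and $w=\theta-\eta v$. Then
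\[
\E f(\theta')\le f(\theta)-\frac{\|v\|^2}{4\beta}+\beta\|T_k(w)-w\|^2+\frac{\sigma^2}{2\beta}.
\]
\end{lem}

\begin{proof}
Let $\xi=\nabla f(\theta)-g_\theta$ and $Q(x)=\langle g_\theta,x-\theta\rangle+\beta\|x-\theta\|^2$. Up to a term independent of $x$, $Q(x)$ equals $\beta\|x-(\theta-\eta g_\theta)\|^2$, so $\theta'$ minimizes $Q$ over $k$-sparse vectors. Put $y=T_k(w)$. Smoothness along the $2k$-sparse vector $d=\theta'-\theta$, and the inequality $\langle\xi,d\rangle\le\frac\beta2\|d\|^2+\frac1{2\beta}\|\xi\|^2$, give
\[
f(\theta')-f(\theta)\le Q(\theta')+\frac{\|\xi\|^2}{2\beta}\le Q(y)+\frac{\|\xi\|^2}{2\beta}.
\]
Now take expectations. We have $\E\|\xi\|^2\le\sigma^2$. Since $y$ is not random and $y-\theta$ is supported in $A$,
\[
\E\,Q(y)=\langle v,y-\theta\rangle+\beta\|y-\theta\|^2=\beta\|y-w\|^2-\frac{\|v\|^2}{4\beta}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, case \textup{(b)}]
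Condition on the current iterate $\theta$. Take $A$ from~\eqref{eq:P}, and define $v$ and $w$ as in Lemma~\ref{lem:step}. By~\eqref{eq:G} and~\eqref{eq:P} we have $\|\theta-\theta^*\|\le6\|v\|/\alpha$. As $\eta\le1/(2\alpha)$, it follows that $\|w-\theta^*\|\le13\|v\|/(2\alpha)$.

Let $\tau$ be the $k$-th largest magnitude of an entry of $w$, with $\tau=0$ if $k>N$. Since $w$ is supported in $A$, truncation removes at most $k^*$ nonzero entries, each of magnitude at most $\tau$. If $\tau>0$, then at least $k-k^*$ entries of magnitude at least $\tau$ lie outside $\supp(\theta^*)$. Hence
\[
\|T_k(w)-w\|^2\le k^*\tau^2\le\frac{k^*}{k-k^*}\|w-\theta^*\|^2\le\frac1{338\kappa^2}\cdot\frac{169\|v\|^2}{4\alpha^2}=\frac{\|v\|^2}{8\beta^2}.
\]
Lemma~\ref{lem:step} and~\eqref{eq:P} now give
\[
\E[\Delta(\theta')\mid\theta]\le\Delta(\theta)-\frac{\|v\|^2}{8\beta}+\frac{\sigma^2}{2\beta}\le\Big(1-\frac1{16\kappa}\Big)\Delta(\theta)+\frac{\sigma^2}{2\beta}.
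\]
Take expectations and iterate. The noise terms sum to at most $16\kappa\cdot\sigma^2/(2\beta)=8\sigma^2/\alpha$.
\end{proof}

For case~(a) we must derive~\eqref{eq:G}. We use the norm $\|x\|_\diamond=\max\{\|x\|,\|x\|_1/\sqrt{k^*}\}$. By the Cauchy--Schwarz inequality, it equals $\|x\|$ when $x$ is $k^*$-sparse.

\begin{lem}\label{lem:growth}
If $f$ is $(k^*,\alpha)$-CPL, then for every $\theta$ there is a minimizer $p$ of $f$ with $\alpha\|\theta-p\|_\diamond^2\le18\,\Delta(\theta)$.
\end{lem}

\begin{proof}
The function $\phi(x)=\sqrt{\Delta(x)}+\sqrt{\alpha/18}\,\|x-\theta\|_\diamond$ is continuous and tends to infinity with $\|x\|$, so it has a minimizer $p$. Suppose that $\Delta(p)>0$. Then $u=T_{k^*}(\nabla f(p))$ is nonzero by CPL. As we leave $p$ in the direction $-u$, the first term of $\phi$ decreases at rate $\|u\|^2/(2\sqrt{\Delta(p)})\ge\sqrt{\alpha/8}\,\|u\|$. The second increases at rate at most $\sqrt{\alpha/18}\,\|u\|$. This contradicts the choice of $p$. So $\Delta(p)=0$, and the claimed bound is the inequality $\phi(p)\le\phi(\theta)$.
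\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, case \textup{(a)}]
We reduce to case~(b). CPL gives~\eqref{eq:P}. In Lemma~\ref{lem:growth} we must have $p=\theta^*$, which gives~\eqref{eq:G}. It remains to see that $\theta_0$ is $k$-sparse. Let $\delta$ have $m=\min\{N,k\}$ entries equal to $1$ and the rest equal to $0$. By Lemma~\ref{lem:growth}, smoothness and $\nabla f(\theta^*)=0$,
\[
\alpha m^2/k^*\le18\,\Delta(\theta^*+\delta)\le9\beta m.
\]
Thus $m\le9\kappa k^*<k$. So $N=m$, and every vector is $k$-sparse.
\end{proof}

\subsection{Deferred Proofs}
\label{app:deferred}

Nothing in this section is needed for Theorem~\ref{thm:main}.

\begin{proof}[Proof of Corollary~\ref{cor:rsc}]
Let $\theta$ be $k$-sparse, $A=\supp(\theta)\cup\supp(\theta^*)$ and $v=\nabla f(\theta)_A$. The hypothesis at $\theta$ gives
\[
\Delta(\theta)\le\langle v,\theta-\theta^*\rangle-\tfrac\alpha2\|\theta-\theta^*\|^2\le\tfrac1{2\alpha}\|v\|^2,
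\]
which implies~\eqref{eq:P}. At $\theta^*$, where the gradient vanishes, it gives $\Delta(\theta)\ge\frac\alpha2\|\theta-\theta^*\|^2$, which implies~\eqref{eq:G}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:grow}]
For $t<n$, apply Lemma~\ref{lem:step} at $\theta_t$ with $k=k_{t+1}$ and $A=\supp(\theta_t)\cup\supp T_{k^*}(\nabla f(\theta_t))$. Since $|A|\le k_{t+1}$, the truncation term is zero. CPL then gives
$\E[\Delta(\theta_{t+1})\mid\theta_t]\le(1-\frac1{8\kappa})\Delta(\theta_t)+\frac{\sigma^2}{2\beta}$,
and we iterate as before.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:false}, second claim]
Let $\rho=1/\sqrt k$ and $a=(1,\rho,\dots,\rho,0)\in\R^{k+1}$, so that $\|a\|^2<2$. Define
\[
f(x)=\frac\alpha4\Big[(\langle a,x\rangle-1)^2+(x_{k+1}-\rho/2)^2\Big].
\]
This function vanishes at the $2$-sparse point $e_1+\frac\rho2e_{k+1}$. Its Hessian has norm at most $\alpha<\beta$, because $a\perp e_{k+1}$. It is CPL, because $(\partial_1f)^2+(\partial_{k+1}f)^2=\alpha f$.

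Put $\gamma=\eta\alpha/2<1/2$. A gradient step from a point $ca$ with $c\ge0$ leads to $c'a+\frac{\gamma\rho}2e_{k+1}$, where $c'=(1-\gamma\|a\|^2)c+\gamma\ge\gamma$. The first $k$ entries are at least $\gamma\rho$, so $T_k$ deletes the last entry and returns $c'a$. Starting from $0$, every iterate is therefore a nonnegative multiple of $a$, and $\Delta(\theta_t)\ge\alpha/(16k)$ for all $t$.
\end{proof}

\parhead{The CPL condition without the square.}
Suppose that Assumptions 2 and 3 hold with $s\ge k^*$, and that $\|T_{k^*}(\nabla f)\|\ge\frac\alpha2\Delta$ everywhere. We show that $f$ is constant. By~\eqref{eq:gradbound} we have $\|T_{k^*}(\nabla f)\|^2\le2\beta\Delta$, so $\Delta\le8\beta/\alpha^2$. Suppose that $\Delta(\theta)>0$ for some $\theta$, and let $c=\frac\alpha4\Delta(\theta)$. As $\Delta$ is bounded and continuous, $\Delta(x)-c\|x-\theta\|$ has a maximizer $p$. Then $\Delta(p)\ge\Delta(\theta)$ and $\|\nabla f(p)\|\le c<\frac\alpha2\Delta(p)$, a contradiction.

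\end{document}
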